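# How Many Posterior Samples Does a Stable Coreset Need? Coupled versus Independent Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Stable coresets, introduced by Chang and Khanna, match the full gradient on average over a Gaussian posterior on the model weights. This average is estimated from a few perturbed models, each costing a pass over the candidate data. The coreset is then optimized on those same models and can overfit them. We ask how many perturbed models are needed to select a coreset whose true stability error is within a factor $1+\epsilon$ of the best possible.

We answer this, up to logarithmic factors, for polynomial losses of any fixed degree, in every dimension, at any fixed data budget below one third. First, we determine the optimal number. As a function of the dimension it grows, stays on a plateau, and from degree three onward grows again to the Monte Carlo rate. It is attained by dependent posterior samples drawn in advance, and adaptive queries cannot improve it. Second, we determine the optimal number for independent samples. From degree three onward it is polynomially larger in a range of dimensions, however the samples are processed.

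## 1 Introduction

Gradient-based coreset selection speeds up training by replacing a dataset with a weighted subset that has nearly the same gradient. A match at one parameter vector says little about the surrounding loss landscape. Chang and Khanna [1] therefore ask for a match on average over Gaussian perturbations of the weights, and call such coresets stable. Their experiments approximate the average with four sampled models.

A few samples suffice to evaluate one subset fixed in advance. Selection is harder, because it compares exponentially many subsets on the same samples. With $n$ candidates, Monte Carlo covariance estimation solves the problem with about $N=n/\epsilon^2$ samples. Work on matrix–vector queries [2–4] suggests that $\sqrt N$ should suffice for quadratic losses. Quadratic losses, however, miss the main feature of posterior sampling: smoothing changes neither their gradient nor their Hessian. We determine what happens when it does. For losses of degree $p$ in $d$ parameters, our contributions are as follows.

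- **The optimal number of perturbed models.** We prove upper and lower bounds that match up to one logarithm (Theorem 3.2). The number equals $N^{1-1/p}$ throughout $N^{1/p}\le d\le N^{2/p}$. For $p\ge3$ it then climbs to $N$, at a rate that depends on the parity of $p$.
- **The price of independence.** Independent samples require $\min\{N,d^{p-1},\sqrt{Nd^{p-2}}\}$, up to logarithms, and this many suffice (Theorem 3.3). For quartic losses with $d=\sqrt N$, this is $N$, against $N^{3/4}$ for coupled samples.
- **One estimate for all coresets.** The upper bounds estimate the stability error of every weighting simultaneously, to relative accuracy and with no conditioning assumption. The lower bounds hold for the easier task of finding one good coreset.

Appendix A.1 reviews related work.

## 2 Background

The losses $l_1,\dots,l_n:\mathbb R^d\to\mathbb R$ are unknown polynomials of degree at most $p$, where $p\ge2$ is fixed. Put $l=\frac1n\sum_i l_i$. A *coreset of size $m$* is a probability vector $\gamma\in\mathbb R^n$ with at most $m$ nonzero entries. Its loss is $l_\gamma=\sum_i\gamma_il_i$, and its *stability error* is
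$$\operatorname{err}(\gamma)=E_{w\sim N(\bar w,\sigma I)}\|\nabla l_\gamma(w)-\nabla l(w)\|^2 .$$
In the terminology of [1], $\gamma$ is $(\sigma,e,\bar w)$-stable when $\operatorname{err}(\gamma)\le e$.

The substitution $w=\bar w+\sqrt\sigma x$ rescales all errors equally, so we take $\bar w=0$ and $\sigma=1$. For standard Gaussian $x$, write
$$\mathcal D(f,g)=E\langle\nabla f(x),\nabla g(x)\rangle,\qquad \mathcal D(f)=\mathcal D(f,f),\qquad \Sigma_{ij}=\mathcal D(l_i,l_j).$$
Then $\operatorname{err}(\gamma)=(\gamma-\mathbf 1/n)^\top\Sigma(\gamma-\mathbf 1/n)$.

The constants $c,C>0$, and those hidden in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $p$.

## 3 Posterior Sample Complexity: Matching Bounds in Every Dimension

**Definition 3.1 (Selector).** A *probe* at $w$ returns $\nabla l_1(w),\dots,\nabla l_n(w)$. An *$\epsilon$-selector* makes at most $M$ probes and returns a coreset $\gamma$ of size $m$. For every dataset, with probability at least $0.9$, its error must be at most $1+\epsilon$ times the minimum over coresets of size $m$. The selector is

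- *adaptive* if it may probe anywhere, based on earlier answers;
- *coupled* if its probes are drawn in advance from a joint law whose marginals all equal the posterior;
- *independent* if its probes are independent posterior samples.

**Algorithm.** Both upper bounds use the following procedure and differ only in its first step. Here $\|\cdot\|_*$ is the nuclear norm.

> **Algorithm 1**
> 1. From $L$ independent batches of probes, form unbiased symmetric estimates $K_1,\dots,K_L$ of $\Sigma$ (Appendix A.3).
> 2. Restrict to the orthogonal complement of their common kernel. Starting from $S=I$, iterate
> $$S\leftarrow\Big(\tfrac2L\textstyle\sum_t(S+K_tS^{-1}K_t)^{-1}\Big)^{-1},$$
> and take a limit point $S$.
> 3. Let $\hat\Sigma$ minimize $\sum_t\|S^{-1/2}(K_t-X)S^{-1/2}\|_*$ over symmetric $X$. Extend it by zero on the common kernel.
> 4. Return a coreset minimizing $(\gamma-\mathbf 1/n)^\top\hat\Sigma(\gamma-\mathbf 1/n)$.

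For $\epsilon\le1$, the output is within a factor $1+\epsilon$ of optimal whenever
$$(1-\epsilon/3)\Sigma\preceq\hat\Sigma\preceq(1+\epsilon/3)\Sigma. \tag{1}$$
Define
$$\Phi(N,d)=\min\big\{N,\ d^{p-1},\ \max\{N^{1-1/p},\Psi\}\big\},\qquad
\Psi=\begin{cases}d^{(p-1)/2},&p\text{ odd},\\ \sqrt N\,d^{(p-2)/4},&p\text{ even}.\end{cases}$$

**Theorem 3.2.**

1. *For $\epsilon,\delta\in(0,1)$, guarantee (1) can be achieved with probability $1-\delta$ from $O\big(\Phi(n/\epsilon^2,d)\log(2n/\delta)\big)$ coupled posterior samples.*
2. *If $m\ge2$, $n>3m$ and $0<\epsilon\le1/36$, every adaptive $\epsilon$-selector has $M\ge c\,\Phi(m/\epsilon^2,d)$.*

**Discussion.** When $m$ is a fixed fraction of $n$, the two bounds differ by one logarithm. The plateau $N^{1-1/p}$ comes from the symmetry of derivative tensors, which lets a gradient probe leave any one of their modes uncontracted. The term $\Psi$ comes from smoothing. Derivatives of the smoothed loss contain iterated Laplacians of the original loss, and these become expensive to measure as $d$ grows.

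**Independent samples.** We next restrict to independent draws, still allowing arbitrary post-processing. Put
$$\Phi_{\rm ind}(N,d)=\min\big\{N,\ d^{p-1},\ \sqrt{Nd^{p-2}}\big\}.$$

**Theorem 3.3.**

1. *For $\epsilon,\delta\in(0,1)$, guarantee (1) can be achieved with probability $1-\delta$ from $O\big(\Phi_{\rm ind}(n/\epsilon^2,d)\log(2n/\delta)\big)$ independent posterior samples.*
2. *If $m\ge2$, $n>3m$ and $0<\epsilon\le1/36$, every independent $\epsilon$-selector has $M\ge c\,\Phi_{\rm ind}(m/\epsilon^2,d)/\log^{C}(m/\epsilon^2)$.*

**Discussion.** The lower bound rests on an ambiguity between low and high degrees. At independent points, terms of degree $p$ can cheaply reproduce the entire gradient of a linear term. Coupled samples can share a line, and interpolation along that line separates the degrees.

The upper bounds are proved in Appendix A.3, and the lower bounds in Appendices A.4 and A.5.

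## 4 Consequences: Where Coupling Helps

Take $m$ to be a fixed fraction of $n$ below one third, put $N=n/\epsilon^2$, and ignore logarithms. The theorems give the following numbers of samples.

| Degree | Dimension | Coupled or adaptive | Independent |
|---|---|---|---|
| 2 | all $d$ | $\min\{d,\sqrt N\}$ | $\min\{d,\sqrt N\}$ |
| 3 | $d\le N^{1/3}$ | $d^2$ | $d^2$ |
| 3 | $N^{1/3}\le d\le N^{2/3}$ | $N^{2/3}$ | $\sqrt{Nd}$ |
| 3 | $N^{2/3}\le d\le N$ | $d$ | $\sqrt{Nd}$ |
| 4 | $d\le N^{1/4}$ | $d^3$ | $d^3$ |
| 4 | $N^{1/4}\le d\le N^{1/2}$ | $N^{3/4}$ | $d\sqrt N$ |
| 4 | $N^{1/2}\le d\le N$ | $\sqrt{Nd}$ | $N$ |
| $\ge3$ | $d\ge N$ | $N$ | $N$ |

**Quadratic losses are exceptional.** Their sample complexity is at most $\sqrt N$ in every dimension. Cubic losses in high dimension already force the full Monte Carlo rate, even on adaptive selectors.

**Coupling helps at intermediate dimensions.** At $d=N^{2/p}$ it saves a factor $N^{1/6}$ for $p=3$ and $N^{1/p}$ for $p\ge4$. Chang and Khanna compare several choices of posterior. Our results show that the dependence between samples matters even when the posterior is fixed.

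## 5 Future Directions and Limitations

These are worst-case bounds on the number of probes, in exact arithmetic. We do not analyze the numerical stability of the interpolation steps. Step 3 is a semidefinite program, but Step 4 is a sparse optimization problem for which we claim no efficient algorithm. By (1), any approximation algorithm for Step 4 loses only a further factor $1+\epsilon$.

The lower bounds apply to every class of losses containing the polynomials of degree $p$. The upper bounds apply to polynomial losses, such as Taylor models of a smooth network. We differentiate with respect to the same parameters that are perturbed, as in the definition of stability in [1]. Different parameter blocks, the regime $m=o(n)$, and the logarithmic gaps remain open.

## A Appendix

### A.1 Related work

**Coreset methods.** Gradient matching follows CRAIG [5], and the stability condition is from [1]. The same posterior-averaged gradient norm appears earlier in Hilbert coresets [6], where it is approximated by random projections built from independent samples. We know of no earlier matching bounds on the number of parameter points needed to select a near-optimal coreset in this norm.

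**Matrix and tensor queries.** The closest results concern matrices, which correspond to $p=2$. Hutch++ [2] and the non-adaptive Hutch# [3] estimate one Frobenius norm with $O(1/\epsilon)$ products. Amsel et al. [4] approximate one unknown matrix from a known $q$-dimensional family with about $\sqrt q$ products. The square root in our quadratic case is the phenomenon those papers found, and Lemmas A.1 and A.3 both extend the Hutch# identity.

For higher-order tensors, [7] studies norm estimation from independent contractions. Gradient-augmented polynomial approximation is studied in [8]. What is new here is the full dependence on dimension for $p\ge3$, the effect of smoothing, and the separation between coupled and independent samples.

**Statistical tools.** Our aggregation step is in the tradition of robust medians and matrix means [9, 10], and of iterative preconditioning for relative covariance error [11]. We prove the version needed for indefinite estimates. The lower bounds use Assouad's method and the orthogonalization of adaptive queries, as in [12]. Lemma A.7 adapts the decoupling argument for matrices with independent columns in [13].

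### A.2 Standard facts

Tensor norms are Frobenius norms. Unmarked matrix norms are operator norms, except when a matrix is being treated as a tensor. Let $h_j(x)$ be the Hermite tensor, characterized by $E[h_j\psi]=E\nabla^j\psi$. For a polynomial $\psi$ of degree at most $k$, the following hold [14].

- **(F1)** $\psi=\sum_j\frac1{j!}\langle E\nabla^j\psi,h_j\rangle$.
- **(F2)** $\operatorname{Var}\psi\le E\|\nabla\psi\|^2\le k\operatorname{Var}\psi$.
- **(F3)** $\|\psi\|_{L^q}\le(q-1)^{k/2}\|\psi\|_{L^2}$ for $q\ge2$, also for vector-valued $\psi$.

For independent positive semidefinite $Q\times Q$ matrices $X_a$, we use two inequalities.

- **(F4)** [15] If $\|X_a\|\le1$ and $u\ge6\|\sum EX_a\|$, then $P(\|\sum X_a\|\ge u)\le Q2^{-u}$.
- **(F5)** [16] $E\|\sum X_a\|\le2\|\sum EX_a\|+C\log(2Q)\,E\max_a\|X_a\|$.

Applying (F1) to the partial derivatives gives
$$\mathcal D(f,g)=\sum_{s=1}^p\frac1{(s-1)!}\langle E\nabla^sf,E\nabla^sg\rangle. \tag{2}$$

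### A.3 Proof of the upper bounds

A *$v$-estimator* is a random bilinear form $K$ on polynomials of degree at most $p$ that reads only gradients at points drawn in advance, and satisfies
$$EK(f,g)=\mathcal D(f,g),\qquad \operatorname{Var}K(f,g)\le v\,\mathcal D(f)\mathcal D(g).$$
Its *cost* is the number of points. Symmetrizing $K$ preserves these properties. By (F3), the plain average over $\lceil N\rceil$ independent samples is an $O(1/N)$-estimator. We construct cheaper ones and then aggregate them.

A *fiber* of an order-$s$ tensor is the vector obtained by contracting all modes but one with given vectors.

**Lemma A.1.** *For $1\le s\le p$ and an integer $r\ge1$, there is a random bilinear form $H^{(s)}$ on order-$s$ tensors that reads $O(r^{s-1})$ fibers chosen in advance and satisfies*
$$EH^{(s)}(T,T')=\langle T,T'\rangle,\qquad \operatorname{Var}H^{(s)}(T,T')\lesssim r^{-s}\|T\|^2\|T'\|^2.$$

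*Proof.* Let $H^{(0)}$ and $H^{(1)}$ be the exact inner products of scalars and of vectors. For $s\ge2$, draw independent standard Gaussian vectors $x_{a,i}$ for $a\in[s]$ and $i\in[r]$. For nonempty $A\subseteq[s]$ and $\mathbf i\in[r]^A$, let $T_{A,\mathbf i}$ be $T$ with each mode $a\in A$ contracted with $x_{a,i_a}$. Define
$$H^{(s)}(T,T')=\sum_{A\ne\emptyset}\frac{(-1)^{|A|+1}}{r^{|A|}}\sum_{\mathbf i\in[r]^A}H_{A,\mathbf i}(T_{A,\mathbf i},T'_{A,\mathbf i}),$$
where the $H_{A,\mathbf i}$ are fresh independent copies of $H^{(s-|A|)}$. By induction, each $A\ne[s]$ uses $r^{|A|}O(r^{s-|A|-1})$ fibers. The scalars for $A=[s]$ are determined by $r^{s-1}$ fibers.

Put $W_a=\frac1r\sum_ix_{a,i}x_{a,i}^\top$. Given the vectors $x_{a,i}$, the mean of $H^{(s)}(T,T')$ is
$$\langle T,T'\rangle-\Big\langle T,\ \bigotimes_a(I-W_a)\,T'\Big\rangle .$$
The vectors $\operatorname{vec}(I-W_a)$ are independent and centered, with covariance $(I+\mathrm{Swap})/r\preceq(2/r)I$. So the last term has mean zero and variance at most $(2/r)^s\|T\|^2\|T'\|^2$.

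By (F3), $E\|T_{A,\mathbf i}\|^2\|T'_{A,\mathbf i}\|^2\lesssim\|T\|^2\|T'\|^2$. The expected conditional variance is therefore at most
$$C\sum_Ar^{-2|A|}\,r^{|A|}\,r^{-(s-|A|)}\|T\|^2\|T'\|^2\lesssim r^{-s}\|T\|^2\|T'\|^2.\qquad\square$$

**Lemma A.2.** *If $N\ge1$ and $\Psi\le N$, there is an $O(1/N)$-estimator of cost $O(\max\{N^{1-1/p},\Psi\})$.*

*Proof.* We estimate each term of (2). Fix $s$ and put $D=d^{\lfloor(p-s)/2\rfloor}$. The hypothesis $\Psi\le N$ implies $D\le N$.

A fiber of $\nabla^sf(y)$ costs $O(1)$ probes. Indeed, it is the coefficient of $t_1\cdots t_{s-1}$ in $\nabla f(y+\sum_at_ax_a)$, which interpolation on a fixed grid recovers. A fiber of
$$E\nabla^sf=\sum_{j\le(p-s)/2}\frac{\Delta^j\nabla^sf(0)}{2^jj!}$$
costs $O(D)$ probes, because its $j$th term is a sum of $d^j$ fibers of $\nabla^{s+2j}f(0)$.

Take independent copies $H_0,\dots,H_D$ of $H^{(s)}$ and independent standard Gaussian points $y_t,y_t'$. Use
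$$H_0(E\nabla^sf,E\nabla^sg)+\frac1D\sum_{t=1}^D(H_t-H_0)\big(\nabla^sf(y_t),\nabla^sg(y'_t)\big).$$
Both parts cost $O(r^{s-1}D)$. Given $H_0$, the summands are independent, and by bilinearity the whole expression has mean $\langle E\nabla^sf,E\nabla^sg\rangle$. Its variance is therefore at most
$$\frac{C}{Dr^s}\,E\|\nabla^sf\|^2\,E\|\nabla^sg\|^2\lesssim\frac{\mathcal D(f)\mathcal D(g)}{Dr^s},$$
by Lemma A.1 and (F2). Choosing $r=\lceil(N/D)^{1/s}\rceil$ gives variance factor $O(1/N)$ at cost $O(N(D/N)^{1/s})$.

If $p-s$ is odd, replacing $s$ by $s+1$ keeps $D$ and does not lower this cost. If $p-s$ is even, then $(D/N)^{1/s}=d^{-1/2}(d^{p/2}/N)^{1/s}$, which is monotone in $s$. So the largest cost occurs at $s=p$, or at the $s\in\{1,2\}$ with the parity of $p$. These two values are $N^{1-1/p}$ and $\Psi$. $\square$

**Lemma A.3.** *There is an $O(d^{p-2}/M^2)$-estimator that uses $2M$ independent posterior samples.*

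*Proof.* Write $F=\nabla f$, $G=\nabla g$ and $q=\langle F,G\rangle$. Let $\pi$ swap the first two modes of a tensor, and let it fix vectors. Define
$$\kappa_s(x,x')=\big\langle F(x)\otimes h_{s-1}(x),\ \pi\big(G(x')\otimes h_{s-1}(x')\big)\big\rangle,\qquad \kappa=\sum_{s=1}^p\frac{\kappa_s}{(s-1)!}.$$
The mean of $G\otimes h_{s-1}$ is the symmetric tensor $E\nabla^sg$, which $\pi$ fixes. Hence (F1) gives $E_{x'}\kappa=q(x)$, and likewise $E_x\kappa=q(x')$. From samples $x_1,\dots,x_M,x'_1,\dots,x'_M$, form
$$K(f,g)=\frac1{M^2}\sum_{a,b}\big[q(x_a)+q(x'_b)-\kappa(x_a,x'_b)\big].$$
Then $\mathcal D(f,g)-K(f,g)$ is the average of the doubly centered version of $\kappa$ over the $M^2$ pairs. These terms are centered and uncorrelated, so $K$ is unbiased with variance at most $E\kappa^2/M^2$.

Clearly $E\kappa_1^2\le\mathcal D(f)\mathcal D(g)$. For $s\ge2$ and a polynomial $\psi(x,x')$ of degree at most $4p$, the defining property of $h_{s-1}$ gives
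$$E[\kappa_s\psi]=\sum_{i,j\in[d]}\ \sum_{R\in[d]^{s-2}}E\,\partial_j\partial_R\,\partial'_i\partial'_R\big(F_i(x)G_j(x')\psi\big),$$
where primes denote derivatives in $x'$. The product rule turns this into $O(1)$ full contractions of three tensors, which are derivatives of $F$, of $G$ and of $\psi$.

Primed derivatives cannot fall on $F$, and unprimed ones cannot fall on $G$. So an index occurs twice in the same tensor only if it belongs to $R$ and both its derivatives fall on $\psi$. There are at most $s-2$ such partial traces, and each multiplies the Frobenius norm by at most $\sqrt d$. The remaining contraction is bounded by the product of the three norms. Cauchy–Schwarz, the independence of $x$ and $x'$, and (F2) now give
$$|E\kappa_s\psi|\lesssim d^{(s-2)/2}\sqrt{\mathcal D(f)\mathcal D(g)}\,\|\psi\|_{L^2}.$$
Taking $\psi=\kappa_s$ finishes the proof. $\square$

**Lemma A.4.** *Let $\eta=10^{-4}$, $\tau=\epsilon/150$, $v\le\eta\tau^2/(6n)$ and $L\ge\eta^{-1}\log_2(n/\delta)$. Let $K_t=(K_t(l_i,l_j))_{ij}$, for $t\le L$, come from independent symmetric $v$-estimators. Then Steps 2 and 3 achieve (1) with probability at least $1-\delta$.*

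*Proof.* Write $\operatorname{avg}$ for the average over $t$.

*The good event.* A combination of losses in $\ker\Sigma$ is constant, so every $K_t$ vanishes on $\ker\Sigma$. Work on the orthogonal complement. Let $Z_t=\Sigma^{-1/2}K_t\Sigma^{-1/2}-I$. Let $B_t$ project onto its eigenspaces with $|\lambda|>\tau$, and put $P_t=I-B_t$.

The variance bound gives $EZ_t^2\preceq nvI$. Since $B_t\preceq Z_t^2/\tau^2$, we get $EB_t\preceq\eta I/6$. By (F4), with probability at least $1-\delta$,
$$\operatorname{avg}B_t\preceq\eta I,\qquad\text{while always}\qquad\|Z_tP_t\|\le\tau. \tag{3}$$
Assume (3). A vector with $Z_tz=-z$ for all $t$ is fixed by every $B_t$, so it is zero. Hence the common kernel removed in Step 2 is exactly $\ker\Sigma$.

*Step 2.* The update commutes with changes of basis, so take $\Sigma=I$. Let $\rho=\max\{\|S\|,\|S^{-1}\|\}$, and let $S_+$ be the next iterate.

For a unit vector $z$, put $a_t=P_t(\operatorname{avg}P_t)^{-1}z$. Then
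$$\operatorname{avg}a_t=z,\qquad \operatorname{avg}\|a_t\|^2\le\frac1{1-\eta},\qquad \|K_ta_t-a_t\|\le\tau\|a_t\|.$$
The map $(a,X)\mapsto a^\top X^{-1}a$ is jointly convex, and $\|S+S^{-1}\|\le\rho+1$. Therefore
$$z^\top S_+z\le\tfrac12\operatorname{avg}\,a_t^\top(S+K_tS^{-1}K_t)a_t\le\frac{\rho+1+3\tau\rho}{2(1-\eta)}.$$

For the inverse, split $z=u+w$ along the eigenspaces of $S$ with eigenvalues $>1$ and $\le1$, respectively. Then $u^\top S^{-1}u+w^\top Sw\le1$. Put
$$w_t=P_tw,\qquad u_t=z-K_tw_t=u+B_tw-Z_tP_tw.$$
Since $z=u_t+K_tw_t$, Cauchy–Schwarz gives
$$z^\top(S+K_tS^{-1}K_t)^{-1}z\le u_t^\top S^{-1}u_t+w_t^\top Sw_t\le2+2\rho\big(2\|B_tw\|^2+\tau^2\big).$$
Averaging yields $\|S_+^{-1}\|\le4+4\rho(2\eta+\tau^2)$.

Together, these bounds show that the next value of $\rho$ is at most $\max\{5,0.9\rho\}$. After logarithmically many steps in the initial $\rho$, every iterate satisfies $\Sigma/5\preceq S\preceq5\Sigma$. So does every limit point.

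*Step 3.* Now use coordinates in which $S=I$, so $\|\Sigma^{\pm1}\|\le5$. This changes the $Z_t$ only by a common orthogonal conjugation, so (3) still holds. Let $\lambda=\|\Sigma-\hat\Sigma\|$, which we may assume positive. Suppose $(\Sigma-\hat\Sigma)z=\lambda z$ for a unit vector $z$. The case of eigenvalue $-\lambda$ is symmetric.

Put $a_t=\Sigma^{-1/2}P_t\Sigma^{1/2}z$. By (3), $\operatorname{avg}\|a_t-z\|^2\le25\eta$ and $\|(K_t-\Sigma)a_t\|\le5\tau$. Hence
$$\|(K_t-\hat\Sigma-\lambda I)a_t\|\le5\tau+2\lambda\|a_t-z\|.$$
If $Q_t$ projects onto the nonpositive eigenspace of $K_t-\hat\Sigma$, it follows that
$$\|Q_tz\|\le5\tau/\lambda+3\|a_t-z\|.$$

Optimality of $\hat\Sigma$ gives subgradients $G_t$ of the nuclear norm at $K_t-\hat\Sigma$ with $\sum_tG_t=0$. Each $G_t$ is a symmetric contraction that equals the identity on the positive eigenspace. So $z^\top G_tz\ge1-2\|Q_tz\|^2$, and $\operatorname{avg}\|Q_tz\|^2\ge1/2$. Consequently $1/\sqrt2\le5\tau/\lambda+15\sqrt\eta$, which gives $\lambda\le10\tau$. Finally $10\tau I\preceq50\tau\Sigma=(\epsilon/3)\Sigma$. $\square$

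**Proof of Theorems 3.2(1) and 3.3(1).** Almost surely, $\binom{d+p-1}{p-1}=O(d^{p-1})$ independent samples determine every $\nabla l_i$ by interpolation, and hence determine $\Sigma$. For the other terms in $\Phi$ and $\Phi_{\rm ind}$, apply Lemma A.4 with the plain average, Lemma A.2 or Lemma A.3, taking $N=Cn/\epsilon^2$. This proves Theorem 3.3(1).

It remains to make the probes of Lemma A.2 into posterior samples. Draw an independent Haar orthogonal matrix $O$ and run the method on the losses $l_i(Ox)$, which have the same $\Sigma$. Write a requested point as $te$ with $e$ a unit vector. Probe instead at $r_1Oe,\dots,r_pOe$, where the $r_j$ are independent $\chi_d$ variables. Each of these points is standard Gaussian. The radii are almost surely distinct, so the answers determine the polynomial $t\mapsto\nabla l_i(tOe)$, whose degree is at most $p-1$. The cost grows by a factor $p$. $\square$

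### A.4 Proof of Theorem 3.2(2)

From now on $N=m/\epsilon^2$. A *family* is a linear map $A\mapsto f_A$ from a Euclidean space $\mathcal T$ to polynomials of degree at most $p$. Define the symmetric operator $\Gamma$ by $\mathcal D(f_A)=\langle A,\Gamma A\rangle$.

For a set $X$ of probes, let $\Pi_X$ be the orthogonal projector with kernel $\{A:\nabla f_A=0\text{ on }X\}$. Probing $f_A$ on $X$ reveals exactly $\Pi_XA$.

**Lemma A.5.** *There is an absolute constant $C_0\ge1$ with the following property. Suppose $\operatorname{tr}\Gamma=1$ and $\|\Gamma\|\le1/(C_0N)$. Suppose a selector succeeds with probability at least $0.85$ on every dataset, and one of these conditions holds for all the probe sets $X$ it can produce:*

*(a) $\operatorname{rank}\Pi_X\le\mathcal I$;*

*(b) $\|\Pi_Xg_0\|^2\le\mathcal I$, for a fixed $g_0$ with $\mathcal D(f_{g_0})=1$.*

*Then $\mathcal I\ge cN$.*

*Proof.* Let $g_1,\dots,g_{3m+1}$ be independent standard Gaussians in $\mathcal T$. In case (a), let $g_0$ be another. Put $\xi_a=f_{g_a}$.

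*Near orthonormality.* With probability $0.99$, the matrix $(\mathcal D(\xi_a,\xi_b))$ is within $\epsilon$ of $I$. To see this, note that a unit combination $g$ of the Gaussian $g_a$ is standard Gaussian. Since $\operatorname{tr}\Gamma^2\le\|\Gamma\|$, Bernstein's inequality gives
$$P\big(|\langle g,\Gamma g\rangle-1|>\epsilon/4\big)\le2e^{-cC_0m}.$$
A $1/4$-net of size at most $9^{3m+2}$ then bounds the deviation of the Gaussian block by $\epsilon/2$. In case (b), the off-diagonal part of row $0$ has expected squared norm at most $(3m+1)\|\Gamma\|\le4\epsilon^2/C_0$, and Markov's inequality applies.

*The dataset.* Put $\beta=18\epsilon\le1/2$. Draw uniform signs $t_1,\dots,t_m$ and set $t_{m+i}=-t_i$. The first $2m$ losses, the *candidates*, are
$$l_a=\frac{1+\beta t_a}{\sqrt m}\,\xi_0+\xi_a .$$
Add $n-3m-1$ copies of $l_1$, and count any weight on them as weight on $l_1$. Let $F$ be the sum of all these losses. The remaining $m+1$ losses, the *anchors*, are
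$$l_a=-\frac F{m+1}+\Lambda(\xi_a-\bar\xi),\qquad 2m<a\le3m+1.$$
Here $\bar\xi$ is the mean of these $m+1$ functions $\xi_a$, and $\Lambda$ is a large number depending on $n$ and $\epsilon$. The full loss $l$ is zero.

*Success reveals the signs.* Let $e(\gamma)$ be $m$ times the squared norm of the coefficient vector of $l_\gamma$ with respect to the $\xi_a$. Under near orthonormality, $m\operatorname{err}(\gamma)$ lies between $(1-\epsilon)e(\gamma)$ and $(1+\epsilon)e(\gamma)$. Uniform weight on the candidates with $t_a=-1$ has $e=(1-\beta)^2+1$. Since $(1+\epsilon)^2/(1-\epsilon)\le1+4\epsilon$, a successful output satisfies
$$e(\gamma)\le(1-\beta)^2+1+8\epsilon.$$

Some anchor has weight zero, and the coefficient of its $\xi_a$ is $-\Lambda$ times the mean anchor weight. So the total anchor weight tends to zero, uniformly, as $\Lambda\to\infty$. For large $\Lambda$, the renormalized restriction $\gamma'$ of $\gamma$ to the candidates therefore satisfies
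$$e(\gamma')=(1+\beta\langle\gamma',t\rangle)^2+m\|\gamma'\|^2\le(1-\beta)^2+1+9\epsilon.$$
We have $m\|\gamma'\|^2\ge1$, and $(1+\beta z)^2\ge(1-\beta)^2+\beta(1+z)$ for $z\ge-1$. Hence $\langle\gamma',t\rangle\le-1/2$ and $m\|\gamma'\|^2\le2$.

For an arbitrary output, put $q_i=\gamma'_i-\gamma'_{m+i}$ if $\gamma'$ is defined and $m\|\gamma'\|^2\le2$. Otherwise put $q=0$. Then $\|q\|^2\le2/m$ and $\sum_it_iq_i\le1$ always, and
$$E\sum_{i\le m}t_iq_i\le-\tfrac12(0.84)+0.16<-\tfrac14. \tag{4}$$

*The probes reveal little.* As probes are made, extend an orthonormal basis $b_1,b_2,\dots$ of the range of $\Pi_X$. For each new $b_\ell$, record

- $z_\ell=\langle g_0,b_\ell\rangle$;
- $(1+\beta t_a)z_\ell/\sqrt m+\langle g_a,b_\ell\rangle$ for each candidate;
- $\langle g_a,b_\ell\rangle$ for each anchor.

This record and the selector's random seed determine its run. Given $t$ and the past, the new coordinates of the Gaussian $g_a$ are independent standard normals. In both cases (a) and (b), $E\sum_\ell z_\ell^2\le\mathcal I$ for every $t$.

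Flipping $t_i$ shifts two recorded numbers at step $\ell$, each by $2\beta|z_\ell|/\sqrt m$. By the chain rule and convexity, the laws $P_{i,\pm}$ of the record given $t_i=\pm1$ have Kullback–Leibler divergence at most $\theta=4\beta^2\mathcal I/m$. Thus $\int(\sqrt{dP_{i,+}}-\sqrt{dP_{i,-}})^2\le\theta$, and Cauchy–Schwarz gives $|Et_iq_i|\le\sqrt{\theta\,Eq_i^2}$. Summing over $i$ and using (4) gives $1/4\le\sqrt{2\theta}$. Therefore $\mathcal I\ge m/(128\beta^2)$. $\square$

**Lemma A.6.** *If $\Gamma\succ0$ and $\dim\mathcal T<m$, no $\epsilon$-selector can have $\Pi_X\ne I$ on all its runs.*

*Proof.* Take $l_a=f_{g_a}$ for independent standard Gaussians $g_1,\dots,g_n$. By Carathéodory's theorem, the optimal error is zero. Given the answers, the components $(I-\Pi_X)g_a$ are independent standard Gaussians on a nonzero subspace. Since $\gamma\ne\mathbf 1/n$, the vector $\sum_a(\gamma_a-1/n)g_a$ is almost surely nonzero, and the selector fails. $\square$

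**Proof of Theorem 3.2(2).** Lemma A.6 with $\mathcal T=\mathbb R$ and $f_A=Ax_1$ gives $M\ge1$. Since $\Phi\le d^{p-1}$, we may assume that $d$ exceeds any given constant. Put $b=\lfloor d/p\rfloor$ and $N_1=pC_0N$.

For $s\ge1$, $s+2j=p$ and $k\le b$, choose disjoint blocks of variables $u_1,\dots,u_s\in\mathbb R^k$ and $y_1,\dots,y_j\in\mathbb R^b$. With $U=\bigotimes_a u_a$ and $Y=\bigotimes_a y_a$, consider the family
$$f_A=\nu\langle A,\ U\otimes Y\otimes Y\rangle,$$
where $\nu$ makes $\operatorname{tr}\Gamma=1$.

The second-moment matrix of $y_1\otimes y_1$ is $I+\mathrm{Swap}+\operatorname{vec}(I)\operatorname{vec}(I)^\top$. It has trace $b^2+2b$ and norm $b+2$. Since $Ef_A=0$, (F2) gives
$$\frac1p\le\nu^2k^s(b^2+2b)^j\le1,\qquad\|\Gamma\|\le\frac p{k^sb^j}. \tag{5}$$
So Lemma A.5 applies whenever $k^sb^j\ge N_1$.

*Low dimension and the plateau.* Take $j=0$. Then $\Gamma\succ0$ and $\operatorname{rank}\Pi_X\le pkM$. There are three cases.

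- If $b^p\ge N_1$, take $k=\lceil N_1^{1/p}\rceil$. Lemma A.5(a) gives $M\gtrsim N^{1-1/p}$.
- If $36^2pC_0m\le b^p<N_1$, increase $\epsilon$ until $N_1=b^p$. This keeps $\epsilon\le1/36$, and the previous case gives $M\gtrsim d^{p-1}$.
- Otherwise $m\gtrsim b^p$. Choose $k\le b$ with $k\asymp b$ and $k^p<m$. Lemma A.6 gives $pkM\ge k^p$.

Thus $M\gtrsim\min\{d^{p-1},N^{1-1/p}\}$. This proves the theorem when $p=2$ or $d\le N^{2/p}$, since then $\Psi\le N^{1-1/p}$.

*Beyond the plateau.* Let $p\ge3$ and $d>N^{2/p}$. Take $s\in\{1,2\}$ with the parity of $p$, and $k=\lceil(N_1/b^j)^{1/s}\rceil$. For large $d$ we have $N_1\le b^{(p+s)/2}=b^{s+j}$, so $k\le b$.

Let $B$ be the first standard basis vector of $\mathbb R^k$ if $s=1$, and $B=I_k$ if $s=2$. Put $g_0=\alpha B\otimes I_{b^j}$, with $\alpha$ chosen so that $\mathcal D(f_{g_0})=1$. Since $\|B\|_F^2=k^{s-1}$, (F2) and (5) give
$$1\ge\alpha^2\nu^2k^{s-1}(b^2+2b)^j\ge\frac{\alpha^2}{pk}.$$

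The polynomial $f_{g_0}/(\alpha\nu)$ equals $u_{1,1}\|Y\|^2$ if $s=1$, and $\langle u_1\otimes Y,u_2\otimes Y\rangle$ if $s=2$. Let $P$ project onto the span of the values on $X$ of $Y$ in the first case, and of $u_1\otimes Y$ and $u_2\otimes Y$ in the second. Its rank is at most $2M$. The respective polynomials
$$u_{1,1}\|(I-P)Y\|^2,\qquad\big\langle(I-P)(u_1\otimes Y),\ (I-P)(u_2\otimes Y)\big\rangle$$
have zero gradient on $X$. Their coefficient tensors differ from $B\otimes I$ by a copy of $P$. Hence
$$\|\Pi_Xg_0\|^2\le\alpha^2\|P\|_F^2\le2pkM.$$
Lemma A.5(b) gives $M\gtrsim N/k\gtrsim\min\{N,N(b^j/N)^{1/s}\}\asymp\min\{N,\Psi\}$. $\square$

### A.5 Proof of Theorem 3.3(2)

In this section, $\lessapprox$ also hides a power of $\log b$ that depends only on $p$. For $V\subseteq[b]$, write $y_V=\prod_{i\in V}y_i$. Let $J_q(y)$ be the $b\times\binom bq$ matrix with columns $\nabla y_V$, $|V|=q$. Let $\mathbf J_q$ stack these matrices vertically at $M$ independent standard Gaussian points.

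**Lemma A.7.** *Let $p\ge3$ and $M\le b^{p-1}/\log^{C}b$, with $C$ large enough. With probability tending to one as $b\to\infty$,*
$$\|\mathbf J_{p-1}\|^2\lessapprox M+b^{p-2},\qquad \mathbf J_p\mathbf J_p^\top\succeq c\,b^{p-1}I.$$

*Proof.* We have $EJ_q^\top J_q=qI$. Also $\|J_q(y)\|\le q\|y\|^{q-1}$, because the $y_V$ are among the coordinates of $y^{\otimes q}$. So (F5) gives $E\|\mathbf J_q\|^2\lessapprox M+b^{q-1}$ for $q\le p$. Markov's inequality proves the first claim.

*Off-diagonal blocks.* Let $J^a$ be the block of $\mathbf J_p$ at sample $a$, and let $J^S$ stack the blocks with $a\in S\subseteq[M]$. The off-diagonal block part of $\mathbf J_p\mathbf J_p^\top$ is four times the mean of its $S\times S^c$ part over a uniformly random $S$.

Fix $S$. Conditioning on the samples outside $S$, (F5) gives
$$E\|J^S(J^{S^c})^\top\|^2\lessapprox M\,E\|\mathbf J_p\|^2+E\max_{a\in S}\|J^a(J^{S^c})^\top\|^2 .$$
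The last maximum is the norm of $\sum_{a'\notin S}\bigoplus_{a\in S}J^a(J^{a'})^\top J^{a'}(J^a)^\top$. Conditioning now on the samples in $S$, (F5) bounds its mean, up to logarithms, by
$$Mb^{p-1}+E\max_{a\ne a'}\|J^a(J^{a'})^\top\|_F^2.$$
Each of these squared Frobenius norms has mean $p^2\binom bp$. By (F3) with exponent of order $\log b$, their maximum has mean $\lessapprox b^p$. The off-diagonal part therefore has expected norm $\lessapprox(Mb^{p-1}+b^p)^{1/2}$. This is $o(b^{p-1})$ for $p\ge3$ and $C$ large.

*Diagonal blocks.* With probability tending to one, every sample satisfies $b/2\le\|y\|^2\le2b$ and $\|y\|_\infty\le\log b$. Put $z_i=y_i^2$, and let $e_k$ be the $k$th elementary symmetric polynomial. The matrix $J_p(y)J_p(y)^\top$ has diagonal entries $e_{p-1}(z_{-i})\ge cb^{p-1}$ and off-diagonal entries $y_iy_je_{p-2}(z_{-i,-j})$. Thus it equals
$$\operatorname{diag}\big(e_{p-1}(z_{-i})\big)+e_{p-2}(z)\,yy^\top+R,$$
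where $|R_{ii}|\lessapprox b^{p-2}$ and $|R_{ij}|\lessapprox b^{p-3}$ for $i\ne j$. The middle term is positive semidefinite and $\|R\|\lessapprox b^{p-2}$, which proves the second claim. $\square$

**Proof of Theorem 3.3(2).** Put $b=d-1$. We have $\Phi\asymp\Phi_{\rm ind}$ if $p=2$, if $d\ge N$, if $\binom bp<C_0N$, or if $d$ is bounded. Theorem 3.2(2) covers these cases, so assume that none holds. We may also assume the bound on $M$ in Lemma A.7, since otherwise the claim already holds.

Write $x=(u,y)\in\mathbb R\times\mathbb R^b$ and use the family
$$f_{(A_0,A,A')}=\sigma_0A_0u+\sigma_1u\sum_{|V|=p-1}A_Vy_V+\sigma_2\sum_{|V|=p}A'_Vy_V .$$
Here $\Gamma$ is diagonal, with entries $\sigma_0^2$, $p\sigma_1^2$ and $p\sigma_2^2$. Set
$$\sigma_0^2=\frac1{3C_0N},\qquad p\sigma_1^2=\frac1{3(C_0N+b^{p-1})},$$
and choose $\sigma_2$ so that $\operatorname{tr}\Gamma=1$. Then $p\sigma_2^2\binom bp\in[1/3,1]$ and $\|\Gamma\|\le1/(C_0N)$. Take $g_0=(1/\sigma_0,0,0)$, so that $f_{g_0}=u$.

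Let $(u^a,y^a)$, for $a\le M$, be the samples. With probability at least $0.95$, the conclusions of Lemma A.7 hold both for the points $y^a$ and for the full points, and $\max_a|u^a|\le\log b$. Modify the selector so that it makes no probes outside this event. It still succeeds with probability at least $0.85$.

On this event we imitate the gradient of $u$ in two steps.

First, for the full points, the rows of $\mathbf J_p$ belonging to $\partial_u$ list the values $y^a_V$ with $|V|=p-1$. Their Gram matrix is at least $cb^{p-1}I$. So there is a multilinear form $\varphi(y)$ of degree $p-1$ with $\varphi(y^a)=1$ for all $a$, and squared coefficient norm $\lesssim M/b^{p-1}$. The bound on $\mathbf J_{p-1}$ gives
$$\sum_a\|u^a\nabla\varphi(y^a)\|^2\lessapprox\frac{(M+b^{p-2})M}{b^{p-1}}.$$

Second, the lower bound on $\mathbf J_p\mathbf J_p^\top$ for the points $y^a$ gives a multilinear form $\chi(y)$ of degree $p$ with $\nabla\chi(y^a)=-u^a\nabla\varphi(y^a)$ for all $a$. Its squared coefficient norm is $\lessapprox(M+b^{p-2})M/b^{2p-2}$.

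The polynomial $u\varphi(y)+\chi(y)$ has the same gradient as $u$ at every sample. Its coordinate vector in $\mathcal T$ therefore has the same projection as $g_0$. Dividing the two squared coefficient norms by $\sigma_1^2$ and $\sigma_2^2$ gives
$$\|\Pi_Xg_0\|^2\lessapprox M+\frac{MN}{b^{p-1}}+\frac{M^2}{b^{p-2}}.$$
By Lemma A.5(b), one of these three terms is at least $N$, up to a constant and a power of $\log b$. Since $b\le N$, we conclude that
$$M\ge\frac{c\min\{N,\ b^{p-1},\ \sqrt{Nb^{p-2}}\}}{\log^CN}.\qquad\square$$
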